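# INFORMATION POOLING AMONG PATIENT PLAYERS IN ONE-ARM BANDIT GAMES WITH PRIVATE PAYOFFS

Claude

*Autonomous unpublished manuscript*

We study an $N$-player one-arm bandit game with two states, in which actions are public, payoffs are private, and players switch arms freely. The discount factor tends to one. Under a tail condition that makes bad news unbounded, the total discounted number of experiments in the low state is asymptotically, in every Nash equilibrium, the number that one player would perform alone. Suppose in addition that the log-likelihood ratio of a payoff has finite Fisher information and that each player starts with $k$ private observations. Then total regret in every Nash equilibrium is asymptotically within a factor $1+O(k^{-1/2})$ of the regret of a planner who sees all payoffs. Both conditions hold for Gaussian payoffs with a known variance.

KEYWORDS: Social learning, one-arm bandit, private payoffs, reversible decisions, regret.

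## INTRODUCTION

THE THEORY of strategic experimentation, as developed by Bolton and Harris (1999) and Keller, Rady, and Cripps (2005), assumes that the outcome of every experiment is public. Rosenberg, Solan, and Vieille (2007), henceforth RSV, removed this assumption. In their model players see only each other's actions, and leaving the risky arm is irreversible. They singled out the game with reversible decisions as the proper multiplayer version of the bandit problem. Little is known about that game outside the case of conclusive news (see Hörner and Skrzypacz (2017)).

We ask how much is lost in that game because payoffs are private. Each of $N$ players chooses at every stage between a safe arm and a risky arm. The risky arms are either all high or all low. There are no messages and no transfers, and we consider all Nash equilibria, pure or mixed.

Two kinds of waste are possible. Players may duplicate one another's experiments, since they do not see the results. They may also wait for one another, since experiments are a public good. A direct study of these losses is difficult. Every action is a signal that changes what the others will do and reveal, and there is no common posterior to serve as a state variable.

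Our main result is that patient players do not duplicate experiments, provided that bad news is unbounded and has a regular tail. Let $\delta$ be the discount factor, let $L=\ln(1/(1-\delta))$, and let $\kappa$ be the Kullback–Leibler information in one payoff. As $\delta\to1$, a lone player performs about $L/\kappa$ discounted experiments in the low state. We prove that in *every* equilibrium the $N$ players *together* perform $L/\kappa+O(L^{4/5})$. A planner who saw all payoffs would need as many.

The reason is a ratchet in beliefs. Very pessimistic types of a player do not experiment, so each experiment puts a floor under what the others think of her information. If she then stops, any opponent who holds unusually good news cannot afford to remain idle for long. Waiting is therefore a cheap way to learn whether such news exists, and it attracts types somewhat above the floor. Her next experiment rules out these types too, and the floor rises. Once the pooled evidence is sufficient, a few experiments push the floor above her actual information, and she stops.

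We also prove that private information limits delay. Under a smoothness condition, a player who has seen $m$ payoffs loses at most $O(L/\sqrt m)$ from all her later waiting. Hence, under both conditions, all equilibria of patient players have nearly first-best regret if each player begins with enough private experience. The amount needed for a given accuracy does not grow with $\delta$. By contrast, total regret is asymptotically $N$ times the planner's in the irreversible game of RSV. It is also $N$ times the planner's in the worst Nash equilibrium with *public* payoffs and a public lottery, for any fixed amount of initial experience.

The closest work is by Renault, Solan, and Vieille (2025), on two players who alternate moves and receive conclusive good news. They show that private payoffs weakly increase experimentation, bound over-experimentation in pure equilibria, and exhibit a Nash equilibrium in which each player repeats the experiments of a lone player. Heidhues, Rady, and Strack (2015) construct efficient equilibria with conclusive news and cheap talk. In other private-payoff models, Aoyagi (1998) and Brânzei and Peres (2021) give conditions for eventual agreement on an arm, and the latter show that players can gain strictly from observing each other. Murto and Välimäki (2011) study aggregation in large exit games. With public payoffs and frequent actions, Hörner, Klein, and Rady (2022) find that the best equilibrium is efficient when payoffs have a Brownian component, while the worst is no better than isolation. We know of no earlier result that identifies the leading term of experimentation or of regret across all equilibria of the reversible game with private, inconclusive payoffs.

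The results also bear on social learning. When signals are free, learning from actions is much slower than learning from pooled signals (Harel, Mossel, Strack, and Tamuz (2021), Huang, Strack, and Tamuz (2024), Liu (2026)). Here signals are costly, and actions pool them without first-order waste. The importance of unbounded beliefs is familiar from Smith and Sørensen (2000), and the ratchet is related to the unraveling argument of Milgrom (1981).

Section 1 contains the model and the results. Section 2 examines the assumptions. The proofs are in the Appendix.

## 1. MODEL AND RESULTS

### 1.1. *The Game*

There are $N\ge2$ players. The state is high with probability $p_0\in(0,1)$ and low otherwise. We write $\mathbf P_1$ and $\mathbf P_0$ for probabilities given the high and the low state, and set $\lambda=p_0/(1-p_0)$.

At each stage $t\ge0$, the players simultaneously choose to *experiment* ($a^i_t=1$) or to *wait* ($a^i_t=0$). These choices are publicly observed. Waiting pays zero. Experimenting yields a privately observed payoff with mean $g>0$ in the high state and mean $-c<0$ in the low state. Payoffs are discounted by $\delta\in(0,1)$, and
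$$L:=\ln\frac1{1-\delta}.$$

Each player $i$ has a sequence of payoffs $X^i_1,X^i_2,\dots$. Given the state, all these variables are i.i.d. Player $i$ privately observes the first $k\ge0$ of them before stage 0; these carry information only. The remaining ones are the payoffs of her successive experiments. The case $k=0$ is the game of RSV, Section 2.1.

The two payoff distributions are mutually absolutely continuous. Let $\xi^i_m$ be the log-likelihood ratio of $X^i_m$ in favor of the high state, and let $\xi$ be a generic such variable. We assume throughout that $\xi$ has finite variance under $\mathbf P_0$, and we set $\kappa:=-\mathbf E_0[\xi]>0$.

#### 1.1.1. *Strategies and regret*

A strategy selects an action as a function of the public history, the payoffs the player has seen, and a private uniform random variable. *Equilibrium* means Nash equilibrium.

Player $i$'s expected payoff equals $p_0g/(1-\delta)-(1-p_0)r^i$, where
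$$r^i:=c\,\mathbf E_0\Big[\sum_t\delta^ta^i_t\Big]+g\lambda\,\mathbf E_1\Big[\sum_t\delta^t(1-a^i_t)\Big].\tag{1}$$
We call $r^i$ her *regret*. Up to a constant factor, it is what she loses by not knowing the state. Its first term is her *experimentation cost* and its second is her *waiting cost*. Even a lone player approaches the full-information payoff per stage as $\delta\to1$, so the gain from social learning has to be measured by regret.

The *amount of experimentation* is $A:=\sum_i\sum_t\delta^ta^i_t$. We denote by $n^i_t$ the number of payoffs that player $i$ has seen before stage $t$, including the initial ones.

Throughout, $N$, $p_0$, and the payoff distributions are fixed, $\delta$ is close enough to one, and $k\le L^{4/5}$. The required closeness, the constants $C$, and the constants implicit in $O(\cdot)$ depend only on the fixed data. They do not depend on $k$ or on the equilibrium.

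### 1.2. *Main Results*

We compare equilibria with two benchmarks. A *lone player* observes nobody. The *planner* observes all payoffs, chooses all actions, and minimizes $\sum_ir^i$. The following is a discounted form of the bound of Lai and Robbins (1985).

PROPOSITION 1—Benchmarks: *The minimal regret of a lone player and the minimal total regret $r_*$ of the planner are both equal to $cL/\kappa+O(L^{4/5})$.*

A player can always ignore the others. Total equilibrium regret therefore lies asymptotically between $r_*$ and $Nr_*$. Existence is standard.

THEOREM 2—Existence: *There is an equilibrium in which all players have the same regret.*

Our main result uses a condition on bad news.

ASSUMPTION U: There is $b\ge1$ such that, for every $u\ge0$,
$$\mathbf P_0(\xi\le-u)\ge e^{-b(1+u)^b}\qquad\text{and}\qquad\mathbf E_0[e^{\xi}\mid\xi\le-u]\ge e^{-u-b}.$$

The first inequality says that arbitrarily bad news is possible and not extremely rare. The second says that news worse than $-u$ is often not much worse. Both hold for Gaussian payoffs with the same variance in the two states. They also hold whenever the belief induced by one payoff has a density that is bounded away from zero and infinity near 0.

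THEOREM 3—No Duplication: *Under Assumption U, every equilibrium satisfies*
$$\mathbf E_0\Big|A-\frac L\kappa\Big|\le CL^{4/5}.$$

Thus the total experimentation cost is first best to leading order. No refinement, symmetry, or cutoff structure is imposed, and $k=0$ is allowed. The theorem does not say how the experiments are divided among the players.

Waiting costs are controlled by a different condition, which also holds for Gaussian payoffs with a common variance.

ASSUMPTION F: Under $\mathbf P_0$, $\xi$ has an absolutely continuous density $\varphi$ with finite Fisher information $I:=\int_{\{\varphi>0\}}(\varphi')^2/\varphi$.

THEOREM 4—Delay: *Under Assumption F, for every equilibrium, every player $i$, and every $m\ge1$,*
$$g\lambda\,\mathbf E_1\Big[\sum_t\delta^t(1-a^i_t)\mathbf 1_{\{n^i_t\ge m\}}\Big]\le\frac{CL}{\sqrt m}.$$

The idea is that, by the envelope theorem, a player's remaining waiting cost is the derivative of her continuation regret with respect to her private log-likelihood ratio. If that cost is large, each private payoff moves her continuation regret by a large amount. Since regret is of order $L$, this cannot happen many times.

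When $k\ge1$, Theorem 4 with $m=k$ bounds the entire waiting cost. Combining this with (1), Proposition 1, and Theorem 3 gives the following.

THEOREM 5—Efficiency: *Under Assumptions U and F, if $1\le k\le L^{4/5}$, every equilibrium satisfies*
$$1\le\frac{\sum_ir^i}{r_*}\le1+C\Big(\frac1{\sqrt k}+\frac1{L^{1/5}}\Big).$$

In particular, if $k$ tends to infinity with $L$, however slowly, then all equilibria are asymptotically first best. In an equilibrium with equal regrets, each player then bears asymptotically $1/N$ of the regret she would bear alone.

## 2. COMMENTS AND EXTENSIONS

In this section $k$ is fixed and $\delta\to1$.

### 2.1. *Irreversible Decisions*

A lone player gains nothing from the option to return to the risky arm. In the game, this option accounts for the whole first-order saving in experiments.

PROPOSITION 6: *Let $k=0$, let $\xi$ have a density, and let the decision to wait be irreversible. In every equilibrium, $\mathbf E_0[A]\sim NL/\kappa$ and $\sum_ir^i\sim Nr_*$.*

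### 2.2. *Initial Experience and Public Payoffs*

Players who hold no private information can dissipate the gains from social learning by waiting.

PROPOSITION 7: *There are equilibria with $\sum_ir^i\sim Nr_*$ in each of the following cases:*

(i) *payoffs are private and $k=0$;*

(ii) *$k$ is arbitrary, all payoffs (including the initial ones) are public, and a public lottery with $N$ equally likely outcomes is drawn at each stage.*

By (i), Theorem 5 needs some initial experience. The proofs of Theorems 3 and 4 are unchanged if the lotteries in (ii) are added to the public history. Under Assumptions U and F, and for large $k$, making payoffs private therefore *lowers* the regret of the worst Nash equilibrium by a factor close to $N$.

### 2.3. *Bounded Bad News*

Theorem 3 needs a condition on the tail. The next construction is similar to that of Renault, Solan, and Vieille (2025, Section 5.1).

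PROPOSITION 8: *If $\xi\ge-B$ almost surely, there are equilibria with $\mathbf E_0[A]\ge(1-o(1))NL/B$. In particular, the conclusion of Theorem 3 fails when $N>B/\kappa$.*

The equilibria in Propositions 7 and 8 use threats off the path of play. We do not claim that they are sequential.

### 2.4. *Open Questions*

When $k=0$, Theorems 3 and 4 show, under their assumptions, that the only first-order inefficiency is waiting by players who have seen few payoffs. We do not know whether *some* equilibrium always avoids it. We also do not know the best error term in Theorem 3. Finally, $A$ is a discounted count, which is what matters for payoffs. We make no claim about the undiscounted count.

## APPENDIX

Section A collects facts about beliefs and best replies. The later sections contain the proofs of the results. We set $\varepsilon:=L^{-1/5}$ and $\delta^\infty:=0$. The value of $C$ may change from line to line.

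## A: BELIEFS AND CONTINUATION REGRETS

### A.1. *Public Histories*

Fix an equilibrium. The *data* of player $j$ are her uniform variable and her whole payoff sequence. For a finite public history $h$, let $n^j(h)$ be the number of payoffs she has seen at $h$, and let $z^j(h):=\sum_{m\le n^j(h)}\xi^j_m$. We write $h_t$ for the history before stage $t$ and $z^j_t:=z^j(h_t)$.

Let $S^j(h)$ be the event that player $j$'s strategy produces her actions in $h$ when the others act as in $h$. This event depends only on her uniform variable and her first $n^j(h)$ payoffs. If she experiments at the last stage of $h$, it does not depend on the payoff from that experiment. Set $\pi^j_\theta(h):=\mathbf P_\theta(S^j(h))$. When $\pi^j_0(h)>0$, define $\ell^j(h)$ by
$$e^{\ell^j(h)}:=\frac{\pi^j_1(h)}{\pi^j_0(h)}=\mathbf E_0\big[e^{z^j(h)}\mid S^j(h)\big].\tag{2}$$

History $h$ occurs exactly on $\bigcap_jS^j(h)$. We call it *on path* if this event has positive probability. Given the state and $h$, the players' data are independent, and those of player $j$ have law $\mathbf P_\theta(\cdot\mid S^j(h))$. This remains true of the players $j\ne i$ when player $i$ deviates.

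Let $\mathcal G^i_t$ be player $i$'s information at stage $t$, including her uniform variable. Her posterior log odds and the public log odds are
$$y^i_t=\ln\lambda+z^i_t+\sum_{j\ne i}\ell^j(h_t),\qquad Y(h)=\ln\lambda+\sum_j\ell^j(h).$$
Under $\mathbf P_0$, the likelihood ratio $e^{\ell^j(h_t)}$ is a martingale for the public history, and $e^{y^i_t}$ is a martingale for $(\mathcal G^i_t)$. Moreover, $\mathbf E_0[e^{y^i_t}\mid h_t]=e^{Y(h_t)}$. By a change of measure in (1),
$$r^i=\mathbf E_0\Big[\sum_t\delta^t\gamma^i_t\Big],\qquad\text{where}\quad\gamma^i_t:=c\,a^i_t+g\,e^{y^i_t}(1-a^i_t).$$

### A.2. *Continuation Regrets*

Let $h$ satisfy $\pi^j_0(h)>0$ for all $j\ne i$. A continuation plan of player $i$ from $h$ determines an expected discounted number $A_0$ of her experiments in the low state, and an expected discounted number $W_1$ of her waits in the high state. These numbers do not depend on her past payoffs. For $x\in\mathbf R$, let $y=\ln\lambda+x+\sum_{j\ne i}\ell^j(h)$ and
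$$R^i(h,x):=\inf_{\text{plans}}\big(cA_0+ge^yW_1\big).\tag{3}$$
This is the optimal continuation regret of *type* $x$, that is, of player $i$ when her private log-likelihood ratio is $x$. As in RSV, the pair $(h,x)$ is a sufficient state for her problem.

LEMMA 9: (i) *$R^i(h,x)$ is nondecreasing in $x$ and concave in $e^x$.*

(ii) *$R^i(h,x)\le ge^{y+L}$ and $R^i(h,x)\le c(L+y)^+/\kappa+C$.*

(iii) *If $R^i(h,x)<c$, then $R^i(h,x)\ge\delta\,\mathbf E[R^i(h^+,x)]$, where $h^+$ is the next history when the state is low and player $i$ waits.*

(iv) *Almost surely, $R^i(h_t,z^i_t)=\mathbf E_0[\sum_{s\ge t}\delta^{s-t}\gamma^i_s\mid\mathcal G^i_t]$. In particular, $a^i_t=1$ only if $R^i(h_t,z^i_t)\ge c$.*

PROOF: Claim (i) follows from (3). Waiting forever gives the first bound in (ii). For the second, let the player experiment until $y$ plus the sum of her new log-likelihood ratios is at most $-L$, and then wait forever. The expected overshoot is at most $\mathbf E_0[\xi^2]/\kappa$ (Lorden (1970)), so Wald's identity gives $A_0\le(L+y)^+/\kappa+C$. In the high state she stops with probability at most $e^{-L-y}$, so $ge^yW_1\le g$.

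Any plan that starts with an experiment has regret at least $c$. Hence, if $R^i(h,x)<c$, waiting attains the minimum in the Bellman equation, which gives (iii). If (iv) failed with positive probability, player $i$ could lower her regret by changing her continuation plan on that event. *Q.E.D.*

LEMMA 10: *Let $h$ be an on-path history of length $s$, let $\sigma\ge s$ be a stopping time for $(\mathcal G^j_t)$, and let $\Lambda\ge L$. Then*
$$\mathbf E_0\Big[\sum_{t\ge\sigma}\delta^{t-s}\gamma^j_t\;\Big|\;h\Big]\le C\Big(\Lambda\,\mathbf E_0[\delta^{\sigma-s}\mid h]+e^{Y(h)-\Lambda}\Big).$$

PROOF: Apply Lemma 9(iv) and (ii) at $\sigma$. Then use $y^+\le\Lambda+e^{y-\Lambda}$ and optional stopping for the nonnegative martingale $e^{y^j_t}$. *Q.E.D.*

## B: PROOF OF PROPOSITION 1

A lone player who ignores her initial observations and uses the plan from Lemma 9(ii) has regret at most $cL/\kappa+C$. The planner can use the same plan, with all players experimenting together and their log-likelihood ratios added up. This takes at most $L/(N\kappa)+C$ stages on average, so $r_*\le cL/\kappa+C$. Both lower bounds follow from the next lemma, which also holds for $N=1$.

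LEMMA 11: *Any decision rule available to the planner whose total regret is $O(L)$ satisfies $\mathbf E_0[(L/\kappa-A)^+]=O(\varepsilon L)$.*

PROOF: Let $T=\lceil e^{(1-\varepsilon)L}\rceil$, so that $\delta^T\ge1-2e^{-\varepsilon L}$. Let $n=(1-3\varepsilon)L/\kappa-Nk$. Let $J$ be the total number of experiments before stage $T$, and let $Z$ be the sum of the log-likelihood ratios of all payoffs seen by then.

On $\{J\le n\}$, at most $(1-3\varepsilon)L/\kappa$ payoffs have been seen. Kolmogorov's maximal inequality, applied to each player's sequence, gives
$$\mathbf P_0\big(J\le n,\ Z<-(1-2\varepsilon)L\big)\le\frac C{\varepsilon^2L}.$$
Let $E=\{J\le n,\ Z\ge-(1-2\varepsilon)L\}$. Then $\mathbf P_1(E)\ge e^{-(1-2\varepsilon)L}\mathbf P_0(E)$. On $E$ the discounted number of waits is at least $T/4$. The bound on regret thus yields $\mathbf P_0(E)=O(Le^{-\varepsilon L})$.

Hence $\mathbf P_0(J\le n)=O(L^{-3/5})$. On the complementary event, $A\ge\delta^Tn=L/\kappa-O(\varepsilon L)$. *Q.E.D.*

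## C: PROOF OF THEOREM 3

Each player's equilibrium regret is at most that of a lone player, so Lemma 11 applies. It remains to prove that
$$\mathbf E_0[A]\le L/\kappa+C\varepsilon L.\tag{4}$$

STEP 0: *Typical histories.* Since $\mathbf E_0[\xi^2]<\infty$ and $\mathbf E_0[e^\xi]=1$, there is $C_1$ such that $\mathbf E_0[e^{\alpha\xi}]\le\exp(-\kappa\alpha+C_1\alpha^2)$ for $\alpha\in[0,1/2]$. Set
$$\alpha:=\frac{\kappa\varepsilon}{C_1},\qquad\rho:=\frac{\alpha\varepsilon L}4,\qquad w(n):=\varepsilon L-(1-\varepsilon)\kappa n.$$
Thus $\rho$ is a constant multiple of $L^{3/5}$, whereas $\varepsilon L=L^{4/5}$.

Let $G^j$ be the event that $\xi^j_1+\dots+\xi^j_n>w(n)$ for some $n$. On this event, player $j$'s sequence contains unusually good news. The process $\exp(\alpha(\xi^j_1+\dots+\xi^j_n+(1-\varepsilon)\kappa n))$ is a supermartingale under $\mathbf P_0$, so $\mathbf P_0(G^j)\le e^{-4\rho}$. Let $q^j(h):=\mathbf P_0(G^j\mid S^j(h))$. In the low state $q^j(h_t)$ is a martingale, even if another player deviates.

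Call $h$ *typical* if it is on path and
$$q^j(h)\le e^{-2\rho}\quad\text{and}\quad\ell^j(h)\le\varepsilon L\qquad\text{for every }j.$$
By the maximal inequality for nonnegative martingales,
$$\mathbf P_0(\text{some }h_t\text{ is not typical})\le N(e^{-2\rho}+e^{-\varepsilon L}).\tag{5}$$

Fix a player $i$ and write $R$ for $R^i$. Call a type $x$ *low at $h$* if
$$x\le-(N+1)\varepsilon L\qquad\text{and}\qquad x+\sum_{j\ne i}w(n^j(h))\le-(1+\varepsilon)L.\tag{6}$$
The second inequality says that the pooled evidence is sufficient unless an opponent holds unusually good news. If $x$ is low at $h$, then every $x'\le x$ is low at $h$ and at every extension of $h$.

STEP 1: *Waiting spreads to higher types.* The following lemma is the main part of the proof.

LEMMA 12: *Let $h'$ be a typical history that extends $h$ by one stage, at which player $i$ experiments. Let $x\ge-5L$. Suppose that $R(h,x)<c$ and that $x+\rho$ is low at $h'$. Then*
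$$R(h',x+\rho)\le CL\,R(h',x)+e^{-\rho/2}.$$

PROOF: We count stages from $h'$, so that $h_0=h'$. Let $\mathbf Q$ be the law of play from $h'$ when the state is low, player $i$ always waits, and the others follow their equilibrium strategies. Define
$$Z_t:=\lambda\exp\Big(x+\rho+\sum_{j\ne i}z^j_t\Big),\qquad e^{y_t}:=\mathbf E_{\mathbf Q}[Z_t\mid h_t].$$
By (2), $y_t$ is the posterior log odds of type $x+\rho$. The process $e^{y_t}$ is a $\mathbf Q$-martingale. By (6) and typicality, $e^{y_0}\le\lambda e^{-2\varepsilon L}$.

Let $\nu$ be the first stage at which $R(h_t,x)\ge c$ or $y_t\ge-\varepsilon L$. Type $x+\rho$ can wait until $\nu$ and then play optimally. Therefore
$$R(h',x+\rho)\le g\,\mathbf E_{\mathbf Q}\Big[\sum_{t<\nu}\delta^tZ_t\Big]+\mathbf E_{\mathbf Q}\big[\delta^\nu R(h_\nu,x+\rho)\big].\tag{7}$$

(a) *The regret after $\nu$.* By Lemma 9(iii), $\delta^tR(h_t,x)$ stopped at $\nu$ is a $\mathbf Q$-supermartingale. Considering the two ways in which $\nu$ can occur, we get
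$$\mathbf E_{\mathbf Q}[\delta^\nu]\le R(h',x)/c+\lambda e^{-\varepsilon L}.$$
By Lemma 9(ii), $R(h_\nu,x+\rho)\le C(L+e^{y_\nu})$. The last term of (7) is thus at most $CL\,R(h',x)+CLe^{-\varepsilon L}$.

(b) *What the others believe about player $i$.* Write $z:=z^i(h')=z^i(h)+\xi$. Given $S^i(h')$ and the low state, the new term $\xi$ is independent of $z^i(h)$ and has its original law. Since $R(h,x)<c$ and player $i$ experiments at $h$, Lemma 9(i) and (iv) give $z^i(h)>x$ almost surely on $S^i(h')$. The second inequality in Assumption U, with $u=z^i(h)-x$, then yields
$$\mathbf E_0[e^z\mid S^i(h'),\ z\le x]\ge e^{x-b}.\tag{8}$$
Since $q^i(h')\le1/2$, we have $z^i(h)\le\varepsilon L$ with conditional probability at least $1/2$. As $x-\varepsilon L\ge-6L$, the first inequality in Assumption U yields
$$\mathbf P_0(z\le x\mid S^i(h'))\ge e^{-K},\qquad K:=1+b(1+6L)^b.\tag{9}$$

We claim that, $\mathbf Q$-almost surely and for every finite $t\le\nu$, the event $S^i(h_t)$ contains $S^i(h')\cap\{z\le x\}$ up to a null set. Suppose this holds at some $t<\nu$. Then $h_t$ is on path by (9), and $R(h_t,x)<c$. By Lemma 9, almost all these types wait at $h_t$, so the claim holds at $t+1$.

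The rest of $S^i(h_t)$ consists of types $z>x$. Hence (2), (8), and (9) imply that for finite $t\le\nu$ the history $h_t$ is on path and
$$\pi^i_0(h_t)\ge e^{-K}\pi^i_0(h'),\qquad x-b\le\ell^i(h_t)\le\ell^i(h')+K.\tag{10}$$
The last inequality uses $\pi^i_1(h_t)\le\pi^i_1(h')$.

(c) *The regret of the others.* For $j\ne i$, let $\sigma^j$ be the first stage $t\ge0$ at which $z^j_t>w(n^j_t)$. It is finite only on $G^j$. We show that
$$\mathbf E_{\mathbf Q}\Big[\sum_{\sigma^j\le t<\nu}\delta^t\gamma^j_t\Big]\le CK^2e^{-2\rho},\qquad\mathbf E_{\mathbf Q}\Big[\sum_{t<\nu}\delta^t\gamma^j_t\Big]\le CK^2.\tag{11}$$
Lemma 10 cannot be applied directly, because player $j$ may consider it very unlikely that player $i$ keeps waiting. We therefore divide the stages $t<\nu$ into blocks. Block $m$ consists of those at which
$$e^{-m-1}<\pi^i_0(h_t)/\pi^i_0(h')\le e^{-m}.$$
This ratio is nonincreasing in $t$, so the blocks are intervals. By (10), only the blocks with $0\le m\le K$ can be nonempty.

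Fix a block and let $\beta$ be its first stage, with $\beta=\infty$ if it is empty. For a history $h_t$ in the block,
$$\mathbf Q(h_t\mid h_\beta)=\mathbf P_0(h_t\mid h_\beta)\,\frac{\pi^i_0(h_\beta)}{\pi^i_0(h_t)}\le e\,\mathbf P_0(h_t\mid h_\beta).$$
Given $h_t$, player $j$'s data have the same law under $\mathbf Q$ and under $\mathbf P_0$. Apply Lemma 10 at $h_\beta$, with $\sigma=\max(\beta,\sigma^j)$ and $\Lambda=K+2L$. The contribution of the block to the first expectation in (11) is at most
$$C\,\mathbf E_{\mathbf Q}\Big[\mathbf 1_{\{\beta<\infty\}}\big(\Lambda q^j(h_\beta)+e^{Y(h_\beta)-\Lambda}\big)\Big]\le C\big(\Lambda e^{-2\rho}+\lambda e^{N\varepsilon L-2L}\big)\le CKe^{-2\rho}.$$
Here we used the upper bound on $\ell^i$ in (10), the typicality of $h'$, and optional stopping for the $\mathbf Q$-martingales $q^j(h_t)$ and $\exp\sum_{l\ne i}\ell^l(h_t)$. Summing over blocks gives the first bound in (11). Taking $\sigma=\beta$ gives the second.

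(d) *The cost of waiting.* We bound the first term of (7) by means of
$$1\le\mathbf 1_{\{t<\sigma^j\text{ for all }j\ne i\}}+\sum_{j\ne i}\mathbf 1_{\{\sigma^j\le t\}}(1-a^j_t)+\sum_{j\ne i}a^j_t.$$

First, if $t<\sigma^j$ for all $j\ne i$, then $Z_t\le\lambda e^{-(1+\varepsilon)L}$ by (6). Since $\sum_t\delta^t=e^L$, these stages contribute at most $Ce^{-\varepsilon L}$.

Second, consider the stages at which player $j$ waits although $\sigma^j\le t$. By conditional independence and (10), for $t<\nu$,
$$\begin{aligned}g\,\mathbf E_{\mathbf Q}\big[Z_t\mathbf 1_{\{\sigma^j\le t\}}(1-a^j_t)\mid h_t\big]&=e^{x+\rho-\ell^i(h_t)}\,\mathbf E_{\mathbf Q}\big[ge^{y^j_t}\mathbf 1_{\{\sigma^j\le t\}}(1-a^j_t)\mid h_t\big]\\&\le e^{\rho+b}\,\mathbf E_{\mathbf Q}\big[\gamma^j_t\mathbf 1_{\{\sigma^j\le t\}}\mid h_t\big].\end{aligned}$$
Thus player $i$'s loss at these stages is at most $e^{\rho+b}$ times that of player $j$. By (11), they contribute at most $CK^2e^{-\rho}$.

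Third, consider the stages at which player $j$ experiments. The likelihood ratio of a new payoff has mean one in the low state, and $a^j_t\mathbf 1_{\{t<\nu\}}$ is a function of $h_{t+1}$. Hence
$$\mathbf E_{\mathbf Q}[Z_ta^j_t\mathbf 1_{\{t<\nu\}}]=\mathbf E_{\mathbf Q}[Z_{t+1}a^j_t\mathbf 1_{\{t<\nu\}}]=\mathbf E_{\mathbf Q}[e^{y_{t+1}}a^j_t\mathbf 1_{\{t<\nu\}}].$$
If $t+1<\nu$, then $e^{y_{t+1}}<e^{-\varepsilon L}$. Since $ca^j_t\le\gamma^j_t$, these terms contribute at most $CK^2e^{-\varepsilon L}$ by (11). The terms with $t+1=\nu$ contribute at most $g\,\mathbf E_{\mathbf Q}[e^{y_\nu}\mathbf 1_{\{\nu<\infty\}}]\le g\lambda e^{-2\varepsilon L}$.

Substituting these bounds and (a) in (7), we obtain
$$R(h',x+\rho)\le CL\,R(h',x)+CK^2e^{-\rho}.$$
The lemma follows because $K$ is polynomial in $L$. *Q.E.D.*

STEP 2: *The ratchet.* Let $M:=\lceil2L/\rho\rceil=O(L^{2/5})$. Given $\bar x\in[-2L,0]$, set
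$$x_m:=\bar x-(M-m)\rho,\qquad m=0,\dots,M.$$
Then $x_0\in[-5L,-2L]$. By the first bound in Lemma 9(ii),
$$R(h,x_0)\le g\lambda e^{-L+(N-1)\varepsilon L}\le e^{-\rho/2}<c\qquad\text{for every typical }h.\tag{12}$$

LEMMA 13: *Let $h'$ be a typical history that extends $h$ by one stage, at which player $i$ experiments. Suppose that $\bar x$ is low at $h'$ and that $R(h,x_m)<c$ for some $m<M$. Then $R(h',x_{m+1})\le e^{-\rho/3}$.*

PROOF: By monotonicity, Lemma 12 applies to each of $x_0,\dots,x_m$. Start from (12) at $h'$ and apply the lemma to these types in turn. This gives
$$R(h',x_{m+1})\le(M+1)(CL)^Me^{-\rho/2}.$$
Since $M\ln L=o(\rho)$, the result follows. *Q.E.D.*

STEP 3: *Counting experiments.* Let $\tau$ be the first stage at which $\sum_jw(n^j_t)\le-(1+\varepsilon)L$. By the definition of $w$, the players together perform at most $L/\kappa+C\varepsilon L$ experiments before $\tau$. Let $\tau^i$ be the first stage $t\ge\tau$ at which $w(n^i_t)\le-(N+1)\varepsilon L$. Player $i$ performs at most $C\varepsilon L$ experiments at stages in $[\tau,\tau^i)$.

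On $\{\tau^i<\infty\}$, set $\bar x:=\max\{w(n^i_{\tau^i}),-2L\}$. This type is low at $h_t$ for all $t\ge\tau^i$. Let $t_0,t_1,\dots$ be the successive stages from $\tau^i$ on at which player $i$ experiments, with $t_m=\infty$ if there is no such stage. We claim that
$$\mathbf E_0[\delta^{t_M}]\le CMe^{-\rho/3}.\tag{13}$$

Suppose that $t_M<\infty$, that all histories along the play are typical, and that $G^i$ fails. Then $z^i_{t_M}\le\bar x=x_M$, so $R(h_{t_M},x_M)\ge c$ almost surely by Lemma 9. On the other hand, $R(h_{t_0},x_0)<c$ by (12). Hence there is $m<M$ such that $R(h_{t_m},x_m)<c$ and $R(h_{t_{m+1}},x_{m+1})\ge c$. By Lemma 13, the event
$$E_m:=\big\{t_{m+1}<\infty,\quad R(h_{1+t_m},x_{m+1})\le e^{-\rho/3},\quad R(h_{t_{m+1}},x_{m+1})\ge c\big\}$$
occurs.

Consider the process $\delta^tR(h_t,x_{m+1})$ from stage $1+t_m$. Stop it at the first stage at which player $i$ experiments or $R(h_t,x_{m+1})\ge c$. By Lemma 9(iii), the stopped process is a nonnegative $\mathbf P_0$-supermartingale for $(\mathcal G^i_t)$. On $E_m$ it starts at or below $e^{-\rho/3}$ and ends at or above $c\,\delta^{t_{m+1}}\ge c\,\delta^{t_M}$. Therefore
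$$\mathbf E_0[\delta^{t_M}\mathbf 1_{E_m}]\le e^{-\rho/3}/c.$$
Summing over $m$, and using (5) and $\mathbf P_0(G^i)\le e^{-4\rho}$, proves (13).

Now apply Lemma 10 at the empty history, with $\sigma=t_M$ and $\Lambda=L$. By (13), the expected discounted number of experiments of player $i$ from $t_M$ on is at most $C(LMe^{-\rho/3}+e^{-L})\le1$. From $\tau^i$ on, it is thus at most $M+1\le C\varepsilon L$. Adding over the players gives (4). *Q.E.D.*

## D: PROOF OF THEOREM 4

We fix player $i$ and drop her index. All expectations and norms are under $\mathbf P_0$. Let $s_m$ be the first stage at which she has seen at least $m$ payoffs, so that $s_m=0$ for $m\le k$. The quantity to be bounded is
$$D_m:=\mathbf E_0\Big[\sum_{t\ge s_m}\delta^tge^{y_t}(1-a_t)\Big],$$
which is nonincreasing in $m$.

STEP 1: *A second moment.* Let $\Gamma:=\sum_t\delta^t\gamma_t$. By Lemma 9,
$$\gamma_t\le R(h_t,z_t)\le V:=C\big(L+\sup_sy_s^+\big).$$
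Since $\mathbf P_0(\sup_sy_s>u)\le\lambda e^{-u}$, we have $\|V\|_2\le CL$. In particular, $\Gamma\le V/(1-\delta)$ is square integrable. By Lemma 9(iv),
$$\mathbf E_0[\Gamma^2]\le2\,\mathbf E_0\Big[\sum_t\delta^t\gamma_t\sum_{s\ge t}\delta^s\gamma_s\Big]=2\,\mathbf E_0\Big[\sum_t\delta^{2t}\gamma_tR(h_t,z_t)\Big]\le2\|\Gamma\|_2\|V\|_2.$$
This is the usual energy inequality, and it gives $\|\Gamma\|_2\le CL$.

STEP 2: *Waiting costs as derivatives.* Let $\mathcal H_m$ be generated by her uniform variable, $X_1,\dots,X_{m-1}$, and the public history before stage $s_m$ (the whole history if $s_m=\infty$). The payoff $X_m$ is independent of $\mathcal H_m$, and $\mathcal H_m\vee\sigma(X_m)\subseteq\mathcal H_{m+1}$. The variables
$$\Delta_m:=\mathbf E_0[\Gamma\mid\mathcal H_m,X_m]-\mathbf E_0[\Gamma\mid\mathcal H_m]$$
are therefore orthogonal, and $\sum_m\|\Delta_m\|_2^2\le CL^2$.

Set $F_m=0$ if $s_m=\infty$. Otherwise, set
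$$F_m(u):=\delta^{s_m}\,\widetilde{\mathbf E}\Big[R\Big(h_{s_m},\ \sum_{l<m}\xi_l+u+\sum_{m<l\le k}\xi_l\Big)\Big],$$
where $\widetilde{\mathbf E}$ integrates only the terms $\xi_l$ with $m<l\le k$, if there are any. The function $F_m$ is determined by $\mathcal H_m$. By Lemma 9(i) and (ii), it is nondecreasing and locally Lipschitz. By Lemma 9(iv),
$$\Delta_m=F_m(\xi_m)-\int F_m\varphi.$$

At stage $s_m$, the equilibrium continuation plan almost surely attains the infimum in (3). Wherever $R(h_{s_m},\cdot)$ is differentiable, its derivative thus equals the waiting cost $ge^yW_1$ of that plan. There are countably many histories, each with at most countably many points of nondifferentiability, and $\xi_m$ has a density. Using Fubini's theorem when $m<k$, we conclude that
$$D_m=\mathbf E_0\Big[\int F_m'\varphi\Big].$$

STEP 3: *Conclusion.* We use the argument of the Cramér–Rao inequality. Let $\bar F_m=F_m-\int F_m\varphi$. Since $\bar F_m\varphi$ is almost surely integrable, the boundary terms in an integration by parts vanish along suitable sequences. Hence
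$$\int F_m'\varphi=-\int\bar F_m\varphi'\le\sqrt I\,\Big(\int\bar F_m^2\varphi\Big)^{1/2}.$$
It follows that $D_m\le\sqrt I\,\|\Delta_m\|_2$, and so
$$mD_m^2\le\sum_{l\le m}D_l^2\le CL^2.$$
*Q.E.D.*

## E: PROOF OF THEOREM 2

Describe a strategy of player $i$ by the functions $f_h:=\mathbf P(S^i(h)\mid X^i_1,X^i_2,\dots)$. They take values in $[0,1]$, and $f_\emptyset=1$. The function $f_{(h,a)}$ depends only on the first $n^i(h)$ payoffs, and it depends on the action profile $a$ only through $a^i$. Its two versions, for $a^i=0$ and $a^i=1$, add up to $f_h$. Conversely, every such family comes from a strategy.

These families form a convex set that is compact in the product of the weak* topologies. The arrays $(\pi^i_\theta(h))_{\theta,h}$ that they generate therefore form a convex compact set $\Pi$. Payoffs are multilinear in the players' arrays, and they are continuous because of discounting.

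Associate with each $\pi\in\Pi$ the best replies of player 1 when every other player uses $\pi$, after the corresponding cyclic relabeling of the players. By the theorem of Glicksberg (1952), this correspondence has a fixed point. It yields an equilibrium with equal regrets. *Q.E.D.*

## F: PROOFS FOR SECTION 2

We first note that a lone player experiments whenever her private log-likelihood ratio is at least $-(1-\varepsilon)L$. She learns nothing by waiting, so waiting once is optimal only if waiting forever is. For these types, the regret $ge^{y+L}$ from waiting forever exceeds the second bound in Lemma 9(ii).

PROOF OF PROPOSITION 6: RSV show that every equilibrium of the irreversible game is in cutoff strategies. They also show that, while all players are active, each cutoff on the private belief is below that of a lone player (Theorems 4 and 5(P3), and Section 1.2.1 for $N>2$). Hence nobody stops until some private log-likelihood ratio falls below $-(1-\varepsilon)L$. By the law of large numbers, this takes $(1-o(1))L/\kappa$ stages with $\mathbf P_0$-probability tending to one. Each player's experimentation cost is thus at least $(1-o(1))cL/\kappa$. Her regret is at most that of a lone player, and Proposition 1 completes the proof. *Q.E.D.*

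PROOF OF PROPOSITION 7: For (i), let $v$ be the common expected payoff in the equilibrium of Theorem 2, and let $v_*\in(0,v]$ be the value of a lone player. Let $s$ be the largest integer with $\delta^sv\ge v_*$. All players wait for $s$ stages and then start that equilibrium. If a player experiments earlier, the others wait forever.

An early experiment yields at most $v_*$, so this profile is an equilibrium. Its payoff satisfies $\delta^sv<v_*+(1-\delta)v\le v_*+g$. Each player's regret is therefore within a constant of that of a lone player.

For (ii), the game is a discounted stochastic game whose state consists of the common belief and the latest payoffs. Every discounted stochastic game with finitely many players and actions, a Borel state space, and bounded measurable payoffs has an equilibrium that is measurable in the initial state (Mertens and Parthasarathy (2003), Solan (1998)). Use the lottery to rotate the roles at the moment when this equilibrium starts. All players then have the same payoff $v(p)\ge v_*(p)$ at each belief $p$.

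Apply the construction of (i) at the belief induced by the initial observations, with $s=\infty$ if $v_*(p)=0$. Each player's regret is within a constant of that of a lone player with $Nk$ initial observations. Proposition 1 gives the result. *Q.E.D.*

PROOF OF PROPOSITION 8: Let $n=\lfloor(1-\varepsilon)L/B\rfloor-k$. All players experiment for $n$ stages and then play an equilibrium of the game with $k+n$ initial observations. If a player waits earlier, the others wait forever.

A player who waits early learns nothing from the others, so she obtains at most the value of a lone player with her current belief. Conforming yields at least this value: a lone player would also experiment throughout the first $n$ stages, and the continuation equilibrium gives almost every type at least her value in isolation. The profile is thus an equilibrium, and
$$A\ge Nn\delta^n=(1-o(1))NL/B.$$
*Q.E.D.*
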